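# Optimality of maximal line-segments in non necessarily continuous piecewise linear approximation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise linear approximations turn nonlinear optimization problems into mixed integer linear programs, whose size grows with the number of pieces. Ngueveu (2019) showed that, for a continuous function on a compact interval and an absolute tolerance δ > 0, the minimum number of pieces is achieved by making each piece in turn as long as possible, provided that jumps between pieces are allowed. We give a short, self-contained proof. The k-th breakpoint is defined as the farthest abscissa that k line-segments can reach, and the theorem follows by appending one line-segment and by deleting one. No exchange argument or inductive comparison with an optimal solution is needed. The proof applies equally to functions confined between two continuous bounds l < u.

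**Keywords:** Piecewise linear approximation, Greedy algorithm, Piecewise linear bounding

**MSC:** 41A15, 90C30, 90C11

## 1 Introduction

Energy optimization models often combine discrete decisions with nonlinear functions of one variable, such as conversion losses. Replacing these functions by piecewise linear (pwl) ones gives a mixed integer linear program. Since pieces cost variables and constraints, one wants as few of them as a prescribed error tolerance permits.

The natural greedy rule proceeds from left to right and makes every piece as long as possible. The main theorem of Ngueveu (2019, Theorem 3.3) justifies this rule for any continuous function on a compact interval and any tolerance δ > 0, when the approximation is *non necessarily continuous* (nnc), that is, allowed to jump at its breakpoints.

The usual proofs build maximal pieces one after another and keep track of an optimal solution along the way. We instead define each breakpoint directly, without reference to the others, as the farthest abscissa reachable with a given number of pieces. Both optimality and maximality can then be read off the definition. The only tools are compactness and uniform continuity.

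## 2 State of the art

Rebennack and Kallrath (2015) studied *continuous* pwl approximations with a minimum number of breakpoints, and gave an example in which the greedy rule is not optimal.

Ngueveu (2019) showed that allowing jumps removes this obstacle. The proof is an exchange argument. An initial approximation is obtained from a cited existence result. Its first piece is lengthened, the pieces overtaken are removed or shortened, and the operation is repeated. In the version of May 30, 2018, the existence of a longest piece is taken for granted. The exchange also starts there from an optimal continuous approximation, whereas optimality among nnc approximations requires starting from an optimal nnc one. Codsi et al. (2025) extended the approach to corridors between two functions, and Duguet et al. (2026) review later developments.

Greedy segmentation is also classical for sampled data (O'Rourke, 1981; Dalai and Leonardi, 2006) and, more generally, for criteria inherited by subintervals (Buchin et al., 2011). The simplest earlier route to the theorem that we know is the textbook "greedy stays ahead" scheme (Kleinberg and Tardos, 2006, Chapter 4). In the present setting it has three steps:

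- (i) prove that a longest piece exists from each starting point, and construct the greedy breakpoints recursively;
- (ii) prove that finitely many pieces suffice;
- (iii) prove by induction that the k-th greedy breakpoint is never to the left of the k-th breakpoint of an optimal solution.

Two ideas used below are borrowed. Considering what can be reached with k segments is standard in algorithms for minimum-link paths and pwl fitting (Suri, 1986; Imai and Iri, 1986; Luo et al., 2015). Describing a piece by its endpoints, rather than by slope and intercept, corresponds to the shift variables of Rebennack and Kallrath (2015).

The statements in this paper are known, and the contribution lies in the proof: (1) the compactness argument of step (i) is applied to k pieces at once, which takes no more work than for one piece; (2) as a result, the recursive construction and the induction (iii) give way to two one-line observations, and no optimal solution has to be chosen or modified; (3) since endpoints range over a compact set, no bound on slopes and no limit over growing intervals is needed.

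## 3 Non necessarily continuous pwl δ-approximation with maximal line-segments

Let $f:\mathbb D=[X_-,X_+]\to\mathbb R$ be continuous, with $X_-<X_+$, and let $\delta>0$. An nnc pwl function with $n$ line-segments consists of breakpoints $X_-=t_0<\dots<t_n=X_+$ and affine functions $g_k$ on $[t_{k-1},t_k]$, for $1\le k\le n$. Consecutive functions need not agree at their common breakpoint.

**Definition 3.1** *Such a function is a* δ-approximator *of $f$ if $|g_k-f|\le\delta$ on $[t_{k-1},t_k]$ for every $k$. It is* optimal *if no nnc δ-approximator of $f$ has fewer line-segments. Its $k$-th line-segment is* maximal *if no affine function stays within δ of $f$ on an interval $[t_{k-1},y]$ with $t_k<y\le X_+$.*

The value assigned at a jump plays no role: by continuity, an affine function within δ of $f$ on an open interval is also within δ at its ends.

Consider the compact set

$$T=\{(x,z): x\in\mathbb D,\ |z-f(x)|\le\delta\}.$$

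A *segment* will mean a closed straight segment contained in $T$, possibly vertical or reduced to a point. It *starts* at its smallest abscissa and *ends* at its largest. A *$k$-chain* is a sequence of $k$ segments in which the first starts at $X_-$ and each subsequent one starts at the abscissa where its predecessor ends. Heights need not match. A chain ends where its last segment ends, and the empty chain ends at $X_-$.

**Proposition 3.2** *For every $k\ge0$, some $k$-chain ends farthest to the right.*

**Proof** This is trivial for $k=0$. For $k\ge1$, record a $k$-chain by the left and right endpoints $(P_1,Q_1,\dots,P_k,Q_k)\in T^{2k}$ of its segments. The conditions on these points are equalities and weak inequalities between abscissae, together with $(1-\lambda)P_j+\lambda Q_j\in T$ for all $j$ and all $\lambda\in[0,1]$. Each condition is closed, so the $k$-chains form a compact set. It is nonempty, since all the points may equal $(X_-,f(X_-))$. The abscissa of $Q_k$ therefore attains a maximum on it. ∎

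**Theorem 3.3** (Ngueveu, 2019) *Every continuous $f:\mathbb D\to\mathbb R$ has, for every $\delta>0$, an optimal nnc δ-approximator all of whose line-segments are maximal.*

**Proof** For each $k\ge0$, let $C_k$ be a $k$-chain that ends farthest to the right, say at $x_k$. For $k\ge1$:

- **(A)** *No segment starting at $x_{k-1}$ ends beyond $x_k$*, because appending it to $C_{k-1}$ gives a $k$-chain.
- **(B)** *The last segment of $C_k$ starts at or before $x_{k-1}$*, because deleting it leaves a $(k-1)$-chain.

By uniform continuity, there is $h>0$ such that $|f(x)-f(x')|\le\delta$ whenever $|x-x'|\le h$. Applying (A) to a horizontal segment at height $f(x_{k-1})$ gives $x_k\ge\min\{x_{k-1}+h,X_+\}$. Hence, for some $n$,

$$X_-=x_0<x_1<\dots<x_n=X_+ .$$

For $1\le k\le n$, (B) allows us to restrict the last segment of $C_k$ to $[x_{k-1},x_k]$. These $n$ restrictions form a δ-approximator, and each is maximal by (A). A δ-approximator with $m<n$ line-segments would be an $m$-chain ending at $X_+>x_m$, which is impossible. ∎

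The proof also shows that the greedy rule (Ngueveu, 2019, Algorithm 1) is well defined and exact. By (A) and (B), for $1\le k\le n$ the problem

$$\max\{\,y\in[x_{k-1},X_+] : \exists\, a,b\in\mathbb R,\ |ax+b-f(x)|\le\delta\ \ \forall x\in[x_{k-1},y]\,\}$$

attains its optimum at $y=x_k$. Whichever optimal lines it selects, the rule therefore visits $x_1,\dots,x_n$ and stops with the minimum number of line-segments.

Jumps are used twice: when a segment is appended in (A) at an arbitrary height, and when segments from different chains are assembled. This is why the argument does not apply to continuous approximators, for which the greedy rule can fail.

## 4 From pwl δ-approximation to pwl bounding

The same proof covers the corridors of Codsi et al. (2025).

**Corollary 4.1** *Let $l,u:\mathbb D\to\mathbb R$ be continuous, with $l<u$ on $\mathbb D$. Theorem 3.3 remains true when the condition of lying within δ of $f$ is replaced, throughout Definition 3.1, by that of lying between $l$ and $u$.*

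**Proof** Take $T=\{(x,z):x\in\mathbb D,\ l(x)\le z\le u(x)\}$, and set $f=(l+u)/2$ and $\delta=\min_{\mathbb D}(u-l)/2>0$. Then $T$ is compact and contains every point $(x,z)$ with $x\in\mathbb D$ and $|z-f(x)|\le\delta$. Compactness gives Proposition 3.2, and the inclusion supplies the horizontal segments in the proof of Theorem 3.3. The rest is unchanged. ∎

For a continuous $f$, the pairs $(l,u)=(f-\delta,f)$ and $(f,f+\delta)$ give the δ-underestimators and δ-overestimators of Ngueveu (2019). If $f$ also has no zero on $\mathbb D$, the pairs $(f-\epsilon|f|,f)$ and $(f,f+\epsilon|f|)$ give the estimators with relative tolerance $\epsilon>0$.

## 5 Conclusion

For a continuous function on a compact interval, with a positive tolerance and jumps allowed, the farthest abscissae reachable with 1, 2, … line-segments are themselves the breakpoints of an optimal approximator. Deleting a segment shows that these breakpoints are feasible, appending one shows that the pieces are maximal, and their definition shows that fewer pieces cannot suffice.
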